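# Workflow Mining: Rediscovering the Behavior of All Sound Free-Choice Workflow Nets from Complete Logs in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A workflow log is called complete if it shows every pair of tasks that can directly follow each other. Van der Aalst, Weijters and Maruster proved that their α-algorithm rediscovers every sound structured workflow net (SWF-net) without short loops from a complete, noise-free log. We present a polynomial-time algorithm that needs no more information and works for every sound free-choice workflow net whose transitions are distinct, logged tasks. It returns a sound free-choice net with exactly the behavior of the original. If the original is an SWF-net, with or without short loops, it returns that net itself. The behavioral guarantee extends to nets with hidden tasks, provided that the first and last tasks are logged and hidden choices satisfy two conditions, neither of which can be omitted.

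**Key words:** Workflow mining, Process discovery, Rediscoverability, Free-choice Petri nets.

## 1 Introduction

Information systems record which tasks were executed for each case, and in which order. Workflow mining turns such records into a process model. A log rarely contains all possible executions, so many mining algorithms use only the *directly-follows relation*: a > b holds if b comes immediately after a in some case.

Consider the log in Table 1. It was produced by the Petri net in Table 2 and contains all directly-follows pairs of that net.

| case | tasks |
|---|---|
| 1 | a c e |
| 2 | b c d e |
| 3 | b d c f c e |
| 4 | b c d f c e |

**Table 1.** A log with four cases.

| place | input tasks | output tasks |
|---|---|---|
| i | none | a, b |
| p₁ | a, b, f | c |
| p₂ | b | d |
| p₃ | c | e, f |
| p₄ | a, d, f | e, f |
| o | e | none |

**Table 2.** The net that produced the log.

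This example shows two obstacles. First, c and d follow each other in both orders because they are concurrent, while c and f do so because they form a loop. Second, the arcs from a and f to p₄ correspond to no directly-follows pair, and yet the net deadlocks without them.

The *rediscovery problem* of van der Aalst, Weijters and Maruster [1] asks which nets can be recovered from their complete logs. Their main theorem (Theorem 4.10 of [1]) says that the α-algorithm succeeds for a sound workflow net under four restrictions:

1. choice and synchronization do not meet;
2. no synchronization is directly preceded by an OR-join;
3. there are no implicit places;
4. there are no loops of length one or two.

The algorithm is exponential in the number of tasks, and its authors suggest that complete logs cannot support a much larger class. The α⁺-algorithm [11] removes the fourth restriction, but requires a stronger kind of completeness.

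We keep the original notion of completeness. We weaken the first restriction to the usual free-choice property and remove the other three. Our algorithm β returns a sound free-choice net with the same behavior as the original, in time linear in the log plus O(n⁴) for n tasks (Theorem 4.9). In this generality one can only ask for the same behavior, because different nets may have the same logs. Under the first three restrictions, however, β returns the original net (Theorem 4.10). So the guarantees of both [1] and [11] are contained in ours. Theorem 4.13 adds hidden tasks, under conditions on the hidden choices. It covers behavior that no free-choice net without hidden tasks has.

Section 2 fixes notation and Section 3 states the problem. Section 4 develops the algorithm, proves it correct and discusses its limits. Sections 5 and 6 contain related work and conclusions. Two proofs are deferred to the appendices.

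## 2 Preliminaries

### 2.1 Petri nets

A *net* N = (P, T, F) has finite, disjoint sets of places P and transitions T, and arcs F ⊆ (P×T) ∪ (T×P). We write •x and x• for the input and output nodes of x. A *marking* is a multiset of places. A transition t is *enabled* if all places of •t are marked. Firing t adds the vector Δ(t) = t• − •t to the marking, where sets are identified with their indicator vectors. We write M[σ⟩M′ if the sequence σ can fire at M and leads to M′. The notation p(A,B) stands for a place with input transitions A and output transitions B.

**Definition 2.1. (Free-choice, cluster)** A net is *free-choice* iff •t ∩ •u ≠ ∅ implies •t = •u. The *cluster* of t is [t] = {u ∈ T | •u = •t}.

The transitions of a cluster C have a common preset •C and are enabled together. We then say that C is enabled.

### 2.2 Workflow nets

**Definition 2.2. (Sound WF-net)** A *workflow net* (WF-net) has places i ≠ o with •i = o• = ∅, and each of its nodes lies on a path from i to o. "Reachable" means reachable from the marking [i]. The net is *sound* iff:

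1. no reachable marking has two tokens in one place (safeness);
2. [o] is the only reachable marking that marks o;
3. [o] can be reached from every reachable marking;
4. every transition is enabled at some reachable marking.

A *run* is a firing sequence from [i] to [o], and L(N) is the set of runs. The transitions in i• are *initial* and those in •o are *final*.

In the nets that we construct, all presets and postsets other than •i and o• will be non-empty. The path condition then follows from requirements 1–4, by tracing tokens backward and forward along a run.

**Definition 2.3. (Concurrency)** Clusters C and D are *concurrent*, written C co D, iff C ≠ D and some reachable marking enables both. We write a co D for [a] co D, and a co b for [a] co [b].

**Property 2.4.** Let N be a sound free-choice WF-net and M a reachable marking.

1. If C is enabled at M and u ∉ C fires at M, then C stays enabled and u• ∩ •C = ∅.
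2. If both a and σa can fire at M and σ contains no transition of [a], then aσ can fire at M.
3. The initial transitions form one cluster, with preset {i}. A final transition has postset {o} and always leads to [o]. Initial and final transitions are concurrent with nothing.

*Proof.* Different clusters have disjoint presets. Together with safeness, this gives items 1 and 2. Some transition is enabled at [i], so by free choice all initial transitions have preset {i}. The only reachable marking that marks i is [i]. The claims about final transitions follow from requirement 2 and item 1. □

## 3 The rediscovery problem

Until Section 4.4, transitions and tasks are the same thing, as in [1].

**Definition 3.1. (Complete log)** For a set W of sequences, write a >_W b iff some sequence in W contains a directly followed by b. A finite set W ⊆ L(N) is a *complete log* of N iff every transition occurs in W and >_W equals >_{L(N)}.

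We put Pre(b) = {a | a >_W b} and write ‖W‖ for the total length of W. In a sound net every firing sequence from [i] extends to a run. Hence, for a complete log, a >_W b iff ab can fire at some reachable marking. Moreover, a transition is initial iff it has no >_W-predecessor, and final iff it has no >_W-successor.

**Definition 3.2. (Rediscovery)** Sound WF-nets are *equivalent* iff they have the same runs. An algorithm *rediscovers the behavior* of N iff it maps every complete log of N to a sound WF-net equivalent to N. It *rediscovers* N iff it maps every complete log of N to N, up to the names of places.

The second notion is that of [1], where it is studied for the following class.

**Definition 3.3. (SWF-net)** A place p ≠ o is *implicit* iff, for every t ∈ p•, each reachable marking that marks all of •t ∖ {p} also marks p. An *SWF-net* is a WF-net without implicit places in which, for every arc (p,t), |•t| > 1 implies |p•| = |•p| = 1.

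Every SWF-net is free-choice. The net of Table 2 is free-choice but is not an SWF-net.

## 4 Workflow mining

In Sections 4.1 and 4.2, N is a sound free-choice WF-net and W is a complete log of N. We first show that >_W reveals clusters and concurrency. We then show that every maximal set of pairwise non-concurrent clusters behaves as a state machine. The places of these state machines are the places that the algorithm returns.

### 4.1 The log reveals clusters and concurrency

We begin by resolving all choices in favor of termination.

**Definition 4.1. (Directed selection)** A *selection* picks one transition r_C from each cluster C. Write C ▷ D iff r_C• ∩ •D ≠ ∅, and let ⊑ be the reflexive and transitive closure of ▷. The selection is *directed* iff for every C there is a D with C ⊑ D and r_D final. For a reachable marking M, put

Λ(M) = {D | C ⊑ D for some cluster C enabled at M}.

A directed selection exists: in each cluster, pick a transition at minimal distance from o. Fix any directed selection. A *completion* of M is a firing sequence of selected transitions from M to [o]. The next property collects facts of a kind familiar from free-choice theory [2, 6].

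**Property 4.2.** Let M be a reachable marking.

1. Firing selected transitions from M for as long as possible always ends, and it ends in [o].
2. The relation ▷ is acyclic, so ⊑ is a partial order.
3. Every completion of M contains r_C exactly once for each C ∈ Λ(M), and nothing else. In particular,

   M = [o] − Σ_{C∈Λ(M)} Δ(r_C).  (1)

4. If C ⊑ D, then C and D are not concurrent.

*Proof.* See Appendix A. □

By (1), a reachable marking is determined by the clusters it enables. This is the lucency property of [2].

Suppose that M enables C, and fire selected transitions outside C for as long as possible. The result enables only C, so it depends neither on M nor on the selection. It is the *blocking marking* B_C of C (cf. [9]). We call this procedure *moving to B_C*. It fires only transitions that are concurrent with C.

**Definition 4.3. (Trigger)** For a transition a, let M_a be the marking obtained by firing a at B_{[a]}. We say that a *triggers* the cluster C, written a ⇒ C, iff M_a enables C.

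Distinct clusters with a common trigger are concurrent, by definition.

**Theorem 4.4.** Let a, b be transitions and C, D clusters.

1. Let M be reachable, M[a⟩M′, and C enabled at M′. If C = [a] or C is not enabled at M, then a ⇒ C.
2. If a ⇒ C, then a• ∩ •C ≠ ∅ and a is not concurrent with C.
3. a >_W b iff a co b or a ⇒ [b].
4. ⊑ is the reflexive and transitive closure of {(C,D) | r_C ⇒ D}.
5. If C is not the initial cluster, then C has a trigger. If moreover C is not concurrent with D, then some trigger of C is not concurrent with D.

*Proof.* (1) Move from M to B_{[a]} by a sequence σ. By Property 2.4(2), M′[σ⟩M_a. It suffices to show that σ contains no transition of C. This is clear if C = [a]. Otherwise a marks a place of •C, so C is not concurrent with a by Property 2.4(1). But all transitions of σ are concurrent with a.

(2) If C ≠ [a], then C is not enabled at B_{[a]}. If C = [a], then a consumes all tokens in •C. In both cases a must mark a place of •C. Now use Property 2.4(1).

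(3) Either alternative gives a reachable marking at which ab can fire. Conversely, suppose that ab can fire at a reachable M. If [b] ≠ [a] and b is enabled at M, then a co b. Otherwise item 1 applies.

(4) By item 2 the closure is contained in ⊑. Conversely, let C ⊑ D. Then r_D occurs in a completion of B_C. Each cluster other than C that occurs in this completion becomes enabled by an earlier transition of the completion, which triggers it by item 1. Tracing these triggers back from D leads to C.

(5) Consider a firing sequence from [i] that enables C. The transition t after which C is first enabled is a trigger of C, by item 1. Now let C not be concurrent with D, and suppose that t co D. Then C ≠ D by item 2. Fire t at a marking that enables t and D, and move to B_D. No transition of C fires on the way, so B_D marks a place of •C. A completion must remove this token, and hence D ⊑ C. By item 4 there is a cluster Y with D ⊑ Y and r_Y ⇒ C. By Property 4.2(4), r_Y is not concurrent with D. □

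We can now tell short loops from concurrency. The reason is that a loop must have an exit.

**Theorem 4.5.** Let b, c be transitions and C, D clusters.

1. [b] = [c] iff Pre(b) = Pre(c).
2. C co D iff x >_W y and y >_W x for all x ∈ C and y ∈ D.

*Proof.* Both "only if" parts are immediate.

(1) Suppose that Pre(b) = Pre(c) and that C = [b] differs from D = [c]. If C co D, then r_C ∈ Pre(c) = Pre(b). By Theorem 4.4(2,3) this gives r_C ⇒ C and C ▷ C, which is impossible. So C and D are not concurrent. One of them, say C, is not initial. By Theorem 4.4(5) it has a trigger t that is not concurrent with D. Since t ∈ Pre(b) = Pre(c), we get t ⇒ D. Then C co D, a contradiction.

(2) Suppose that all the stated pairs occur but C and D are not concurrent. Then r_C ⇒ D and r_D ⇒ C. Thus C ▷ D ▷ C, contradicting acyclicity. □

### 4.2 Lines imply places

**Definition 4.6. (Line)** A *line* is a set S of pairwise non-concurrent clusters that is maximal under inclusion. An *S-transition* is a transition whose cluster is in S.

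By Property 2.4(3), every run starts and ends with an S-transition. The next theorem holds for *every* line, which is why a greedy choice of lines will suffice.

**Theorem 4.7.** Let S be a line and t a non-final S-transition. Then Λ(M_t) ∩ S has a least element with respect to ⊑, denoted next_S(t). In every run, the first S-transition after an occurrence of t belongs to next_S(t). If t ⇒ C and C ∈ S, then next_S(t) = C.

*Proof.* Write Λ_S(M) = Λ(M) ∩ S. We make three observations about reachable markings.

(i) *If M enables D ∈ S, then Λ_S(M) = Λ_S(B_D), and D is the least element of this set.* Moving from M to B_D and then completing B_D gives a completion of M. The first part fires only transitions concurrent with D, and none of these is an S-transition. So the equality follows from Property 4.2(3). Furthermore, Λ(B_D) = {E | D ⊑ E}.

(ii) *If M[u⟩M′, then the vector Λ(M) − Λ(M′) depends only on u.* Call this vector δ. By (1),

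Σ_C δ(C) Δ(r_C) = M′ − M = Δ(u).

It remains to show that the vectors Δ(r_C) are linearly independent. In a non-trivial linear combination, take a ⊑-minimal cluster C with non-zero coefficient and a place p ∈ •C. Acyclicity gives Δ(r_C)(p) = −1. Minimality gives Δ(r_D)(p) = 0 for every other D with non-zero coefficient. So the combination does not vanish at p.

(iii) *If M[u⟩M′ and u is not an S-transition, then Λ_S(M) = Λ_S(M′).* By (ii), it is enough to prove this for one firing of u. Since S is maximal, u is concurrent with some D ∈ S. Choose a marking that enables both u and D. Then D is enabled before and after u, and (i) applies.

Now consider any occurrence of t in a run. Just before it, Λ_S has the value Λ_S(B_{[t]}), by (i). Just after it, the value is therefore Λ_S(M_t), by (ii). By (iii), this value persists until the next S-transition, which exists because t is not final. By (i), the cluster of that transition is the least element of Λ_S(M_t). As t occurs in some run, this proves the first two claims. The last claim is (i) applied to M_t. □

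### 4.3 Mining algorithm

The algorithm uses only the set T_W of logged tasks and the relation >_W. Ties are broken by a fixed order on task names.

**Definition 4.8. (Mining algorithm β)**

1. Let T_I be the tasks without a >_W-predecessor and T_O those without a >_W-successor.
2. Partition T_W into *classes* of tasks with the same set Pre.
3. Put C co_W D iff x >_W y and y >_W x for all x ∈ C and y ∈ D. Put a ⇒_W C iff a >_W c for the tasks c ∈ C and the class of a is not co_W-related to C.
4. Let d(C) = 0 if C meets T_O, and choose r_C ∈ C ∩ T_O in that case. For the other classes, compute d(C) = 1 + min{d(D) | a ∈ C, a ⇒_W D} by breadth-first search, and let r_C be a task a that attains the minimum.
5. Let ⊑_W be the reflexive and transitive closure of {(C,D) | r_C ⇒_W D}. For each task t, let Λ_t = {D | t ⇒_W C and C ⊑_W D for some C}.
6. For each pair a ⇒_W C, greedily extend the set consisting of C and the class of a to a maximal set S(a,C) of classes of which no two are co_W-related. Let A(a,C) consist of the tasks t ∉ T_O whose class is in S(a,C) and for which C is the ⊑_W-least element of Λ_t ∩ S(a,C).
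7. Let β(W) be the net with transitions T_W and places i_W = p(∅,T_I), o_W = p(T_O,∅), and p(A(a,C),C) for all a ⇒_W C. Identical places are taken once.

If a step is undefined, the algorithm reports failure. The proof below shows that this does not happen for the logs we consider.

For Table 1, the classes are {a,b}, {c}, {d} and {e,f}. Only {c} and {d} are co_W-related. The classes {c} and {e,f} are not, because e >_W c fails. For the pair d ⇒_W {e,f}, step 6 takes all classes except {c}. We have Λ_a = Λ_f = {{c},{e,f}} and Λ_d = {{e,f}}, whereas Λ_b also contains {d}. So A(d,{e,f}) = {a,d,f}, which is the place p₄. The other pairs give p₁, p₂ and p₃. In contrast, α creates the place p({d},{e,f}), so its result cannot replay case 1.

**Theorem 4.9.** Let N be a sound free-choice WF-net with n transitions, and let W be a complete log of N. Then β(W) is a sound free-choice WF-net with the same firing sequences and the same runs as N. It has at most |>_W| + 2 places and is computed in time O(‖W‖ + n⁴).

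*Proof.* *The computed objects.* The sets T_I and T_O are the initial and the final transitions. By Theorem 4.5, the classes are the clusters and co_W is co. By Theorem 4.4(2,3), ⇒_W is ⇒. Theorem 4.4(4), applied to any directed selection, shows that all d(C) are finite. By Theorem 4.4(2), the selection of step 4 is directed. We use this selection from now on. Then ⊑_W is ⊑, Λ_t is Λ(M_t), each S = S(a,C) is a line, and

A(a,C) = {t | t is a non-final S-transition and next_S(t) = C}.

By Theorem 4.7, a ∈ A(a,C).

*Every run of N is a run of β(W), along which no place holds two tokens.* Consider a place q = p(A,C) obtained from a line S. Let t₁, …, t_k be the S-transitions of a run of N, in order. The cluster C has a trigger, so it is not initial, and t₁ ∉ C. By Theorem 4.7, t_{j+1} ∈ C iff t_j ∈ A. Also t_k ∉ A, since t_k is final. By induction, q holds one token if the latest S-transition is in A, and none otherwise. So q is marked whenever it is needed and is empty at the end. The places i_W and o_W behave like i and o.

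*Every firing sequence of β(W) is one of N.* Otherwise there is a firing sequence π of both nets after which some task b is enabled in β(W) but not in N. Let C = [b]. This cluster is not initial, since i_W is marked only when π is empty. Hence C has a trigger, and therefore an input place in β(W). All its input places in β(W) are marked after π.

Extend π to a run πρ of N. This is also a run of β(W), so ρ contains a transition of C, which removes those tokens. Let a be the first transition of ρ after which C is enabled in N. No transition of C occurs in ρ up to and including a. By Theorem 4.4(1), a ⇒ C. Thus a puts a second token into p(A(a,C),C), contradicting the previous paragraph.

*The result is sound and free-choice.* Every firing sequence of β(W) is a prefix of a run of N. The four requirements of soundness therefore follow from the second paragraph. In both nets a firing sequence is a run iff it ends with a final transition. Every non-initial cluster has a trigger, and every non-final transition t triggers some cluster, since M_t ≠ [o]. So all presets and postsets other than •i_W and o_W• are non-empty, and β(W) is a WF-net. The postset of every place other than o_W is a whole class, so the net is free-choice.

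*Complexity.* The relation >_W is built in time O(‖W‖ + n²). Steps 1–5 take O(n³). There are at most |>_W| ≤ n² pairs a ⇒_W C. For each of them, the greedy extension takes O(n²). Each of the at most n least elements is found in time O(n), by scanning a linear extension of ⊑. □

For the nets of Definition 3.3, the places themselves are recovered.

**Theorem 4.10.** Let N be a sound SWF-net, possibly with short loops, and let W be a complete log of N. Then β(W) = N up to the names of places.

*Proof.* The places i_W and o_W correspond to i and o. Every other place of either net is an input place of exactly one non-initial cluster. Fix such a cluster C. We use the following observation.

(∗) If p ∈ •C, a ⇒ C and •p ⊆ A(a,C), then •p = A(a,C).

Indeed, in every run both sets have as many occurrences as C, and every transition occurs in some run.

*Case •C = {p}.* Let a ⇒ C, S = S(a,C) and t ∈ •p. Since M_t marks p, we have t ⇒ C. Suppose that t co D for some D ∈ S. Then D ≠ C by Theorem 4.4(2). Firing t while D is enabled shows that C co D, which is impossible in a line. By maximality, t is therefore an S-transition, and t ∈ A(a,C) by Theorem 4.7. By (∗), A(a,C) = •p. So β(W) has exactly one input place for C, and it corresponds to p.

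*Case |•C| > 1.* Each p ∈ •C has a single input transition a_p. These transitions are distinct, because two places with the same inputs and outputs would be implicit. Since p is not implicit, some reachable marking marks all of •C except p. On the way from there to [o], the cluster C becomes enabled, and this happens by a firing of a_p. So a_p ⇒ C by Theorem 4.4(1). By Theorem 4.4(2), C has no other triggers. Finally a_p ∈ A(a_p,C), so (∗) gives A(a_p,C) = {a_p}. The input places of C in the two nets therefore correspond bijectively. □

Within the free-choice nets, the class that β rediscovers exactly cannot be enlarged.

**Property 4.11.** Let 𝒞 be the class of sound free-choice WF-nets that β rediscovers. Up to place names, every sound free-choice WF-net is equivalent to exactly one member of 𝒞. No algorithm rediscovers a class of sound free-choice WF-nets that properly contains 𝒞.

*Proof.* Equivalent nets have the same complete logs, and β has the same value on all these logs. By Theorem 4.9, this value is a member of 𝒞 equivalent to the given net, and it is the only one. A larger class would contain two different nets with the same complete logs. □

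### 4.4 Hidden tasks

Routing transitions are often not logged. Let H be a set of *hidden* transitions of N, and call the other transitions *visible*. We require initial and final transitions to be visible. This can be arranged by adding artificial start and end tasks.

A *visible trace* is a run with its hidden transitions erased. A complete log of (N,H) is a finite set of visible traces that shows all visible tasks and all directly-follows pairs of visible traces.

**Definition 4.12. (Admissible hiding)** A *hidden choice* is a hidden transition whose cluster has at least two elements. A *hidden path* is a directed path, possibly with repeated nodes, in which every transition other than the endpoints is hidden. The set H is *admissible* iff it contains no initial or final transition and the following conditions hold.

- **(H1)** If a hidden path leads from a hidden choice to a place p, then |•p| = 1 and •u = {p} for all u ∈ p•.
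- **(H2)** If a hidden path leads from a visible task a through a hidden choice to a visible task b, then no visible trace contains b directly followed by a.

Condition (H1) says that after a hidden choice a visible task comes before any join. Both conditions are vacuous if no hidden transition is a choice.

**Theorem 4.13.** There is an algorithm with the following property. Let N be a sound free-choice WF-net, H an admissible set, and W a complete log of (N,H) with n visible tasks. Given only W, the algorithm computes in time O(‖W‖ + n⁴) a sound free-choice WF-net that has fewer than n hidden transitions and the same visible traces as (N,H).

*Proof.* See Appendix B. □

The theorem covers the introductory example of [1]. There a hidden AND-split competes with a task e, and the visible traces are abcd, acbd and aed. No sound free-choice net without hidden tasks has these runs: b and c would both belong to the cluster of e, although Pre(b) ≠ Pre(c).

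### 4.5 Limitations of the β algorithm

None of our three structural assumptions can simply be omitted. In each of the following examples, one log is complete for two sound nets with different behavior. Source and sink places are not listed.

*Free choice.* The log {acd, bce} is complete for the net with places p({a,b},{c}) and p({c},{d,e}). It is also complete after adding p({a},{d}) and p({b},{e}), which destroys free choice. This example is from [1].

*Condition (H1).* The log {sabe, sbae} is complete for the net that executes a and b concurrently between s and e. It remains complete if a hidden transition may skip a. That net satisfies (H2).

*Condition (H2).* The log {se, sabbaabe, sbae} is complete for the net with the single inner place p({s,a,b},{a,b,e}), whose runs are s(a|b)\*e. It is also complete for the net in which a hidden AND-split and a hidden AND-join form a loop with visible traces s(ab|ba)\*e. That net satisfies (H1).

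Finally, α rediscovers some nets that are not free-choice [1, 4]. An algorithm that reads only >_W cannot keep all of these and also have the guarantee of Theorem 4.9. To see this, take initial task s, final task x, and the places p({s,a},{c}), p({c},{d}) and p({d},{a,x}). Adding p({s,a},{b}) and p({b},{a,x}) gives a sound free-choice net in which b can be repeated. Adding p({s},{b}) and p({b},{x}) instead gives a sound net in which b occurs once, and which α rediscovers. Both nets have the directly-follows pairs sb, sc, cd, da, ac, dx and bx, together with both orders of b with each of a, c and d.

## 5 Related Work

Several extensions of the α-algorithm [1] are known. De Medeiros, van Dongen, van der Aalst and Weijters [11] rediscover all sound SWF-nets from logs that also show the patterns aba. Theorem 4.10 shows that these additional observations are not needed. Van der Aalst [3] proposes variants of α that handle short loops using directly-follows pairs alone. Our concurrency test shares with them the idea of looking for a pair that occurs in one order only. Badouel [4] describes more precisely the nets that α itself reconstructs. Wen et al. treat certain non-free-choice constructs [16] and certain invisible tasks [17]. We do not claim to cover the classes of these last three papers.

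Leemans, Fahland and van der Aalst [10] rediscover the behavior of a class of block-structured models in polynomial time. Their class and ours are incomparable. We need no block structure, whereas the behavior of the last net in Section 4.5 is in their class. Huang and van der Aalst [18] discover sound free-choice nets without block structure by applying synthesis rules. Their guarantee concerns the form of the output.

Weidlich and van der Werf [15] study k-successor relations, of which > is the first. For sound free-choice workflow systems, they relate these to the structure of the net and to trace equivalence. We therefore claim no priority for the bare statement that such relations determine the runs. To our knowledge, the polynomial-time construction of a net from > for the whole class is new, as are Theorems 4.10 and 4.13.

The closest algorithmic idea is Verbeek's DiSCover miner [13]. It projects the log onto maximal sets of non-concurrent activities and synchronizes the resulting state machines. Its output need not be sound. Theorem 4.7 shows that for sound free-choice nets every such state machine is exact. Our algorithm computes the needed places from > alone and uses at most quadratically many such sets. Muscholl and Walukiewicz [12] learn the related sound deterministic negotiations in polynomial time, but they use queries and a given distribution of actions over processes.

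Several of our tools are borrowed. Directed selections are allocations pointing to the sink in the sense of Desel and Esparza [6]. Uniqueness of blocking markings is proved in [9] and, for negotiations, in [8]. Lucency is due to van der Aalst [2]. Appendix B uses transition contraction [14], a case of the shortcut rule [7], and the decomposition of cographs [5].

## 6 Conclusion

From a complete log, a sound free-choice net with the behavior of any fully logged sound free-choice WF-net can be constructed in polynomial time. Short loops, implicit places and OR-joins in front of synchronizations are all allowed. Sound SWF-nets are recovered exactly, and admissible hidden tasks can be handled. We have assumed throughout that logs are free of noise and that no task labels two transitions. A natural next question is which hidden choices followed by a join can still be recovered.

## References

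1. W.M.P. van der Aalst, A.J.M.M. Weijters, L. Maruster. Workflow mining: Discovering process models from event logs. *IEEE TKDE* 16(9), 2004.
2. W.M.P. van der Aalst. Free-choice nets with home clusters are lucent. *Fundamenta Informaticae*, 2021. arXiv:2106.03554.
3. W.M.P. van der Aalst. Discovering directly-follows complete Petri nets from event data. In *A Journey from Process Algebra via Timed Automata to Model Learning*, Springer, 2022.
4. E. Badouel. On the α-reconstructibility of workflow nets. *Petri Nets*, 2012.
5. D.G. Corneil, H. Lerchs, L. Stewart Burlingham. Complement reducible graphs. *Discrete Applied Mathematics* 3, 1981.
6. J. Desel, J. Esparza. *Free Choice Petri Nets*. Cambridge University Press, 1995.
7. J. Esparza, P. Hoffmann. Reduction rules for colored workflow nets. *FASE*, 2016.
8. J. Esparza, A. Muscholl, I. Walukiewicz. Static analysis of deterministic negotiations. *LICS*, 2017.
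9. B. Gaujal, S. Haar, J. Mairesse. Blocking a transition in a free choice net and what it tells about its throughput. *JCSS* 66(3), 2003.
10. S.J.J. Leemans, D. Fahland, W.M.P. van der Aalst. Discovering block-structured process models from event logs: A constructive approach. *Petri Nets*, 2013.
11. A.K.A. de Medeiros, B.F. van Dongen, W.M.P. van der Aalst, A.J.M.M. Weijters. Process mining: Extending the α-algorithm to mine short loops. Working paper, Eindhoven University of Technology, 2004.
12. A. Muscholl, I. Walukiewicz. Active learning for sound negotiations. *LICS*, 2022. arXiv:2110.02783.
13. H.M.W. Verbeek. Discovering an S-coverable WF-net using DiSCover. *ICPM*, 2022.
14. W. Vogler, R. Wollowski. Decomposition in asynchronous circuit design. In *Concurrency and Hardware Design*, Springer, 2002.
15. M. Weidlich, J.M.E.M. van der Werf. On profiles and footprints: Relational semantics for Petri nets. *Petri Nets*, 2012.
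16. L. Wen, W.M.P. van der Aalst, J. Wang, J. Sun. Mining process models with non-free-choice constructs. *Data Mining and Knowledge Discovery* 15(2), 2007.
17. L. Wen, J. Wang, W.M.P. van der Aalst, B. Huang, J. Sun. Mining process models with prime invisible tasks. *Data & Knowledge Engineering* 69(10), 2010.
18. T.-H. Huang, W.M.P. van der Aalst. Discovering sound free-choice workflow nets with non-block structures. *EDOC*, 2022.

## A Proof of Property 4.2

(1) Suppose that an infinite sequence of selected transitions can fire at M. By safeness, the non-empty set of clusters that occur infinitely often is closed under ▷. Since the selection is directed, a final transition occurs. But nothing can fire after it. So the process ends, at a marking that enables no cluster. By soundness, this marking is [o].

(2) A completion removes all tokens outside o. Hence, if C ▷ D, every occurrence of r_C in a completion is followed by a later occurrence of r_D. Also, every cluster enabled at the start occurs. If C were on a ▷-cycle, a marking that enables C would have no finite completion.

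(3) By the argument for (2), every cluster of Λ(M) occurs. Conversely, a cluster that occurs and is not enabled at M has received a token from an earlier transition of the completion. By induction, it is in Λ(M).

Suppose that r_C occurs twice. Let U = {D ≠ C | D ⊑ C}, and delete from the completion all transitions whose cluster is not in U. By acyclicity, no deleted transition produces a token for a cluster in U. So the remaining sequence can still fire at M. It retains every transition that produces a token in •C, and it consumes no token from •C. It therefore leaves at least two tokens in each place of •C, contradicting safeness.

(4) Suppose that C ⊑ D, C ≠ D, and a reachable marking enables both. Some completion of this marking starts with r_D r_C. By the argument for (2), r_D occurs again. This contradicts (3). □

## B Proof of Theorem 4.13

We bring (N,H) into a normal form and show that the full directly-follows relation of the normal form can be computed from W. We then apply β. The normalization is part of the proof only, and the algorithm does not perform it.

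### B.1 A normal form

*First rule.* Let τ be hidden and alone in its cluster. Then τ belongs to every selection, so •τ ∩ τ• = ∅ by Property 4.2(2). No reachable marking marks both some p ∈ •τ and some q ∈ τ•. Otherwise its completion would contain τ, and hence would contain the cluster q• twice. In particular, •p and •q are disjoint.

Delete τ. Replace the places of •τ ∪ τ• by places ⟨p,q⟩ for p ∈ •τ and q ∈ τ•, with inputs •p ∪ (•q ∖ {τ}) and outputs q•. Map each reachable marking M to the marking M\* that has M\*(⟨p,q⟩) = M(p) + M(q) ≤ 1 and agrees with M elsewhere.

Firing τ does not change M\*. Firing any other transition changes M\* according to the new arcs. A transition u is enabled at M\* iff u or τu can fire at M. So the new firing sequences are the old ones with τ erased. The new net is sound and free-choice, and it has the same visible traces and the same hidden choices.

Every new hidden path lifts to an old one, by inserting τ where necessary. So (H2) is preserved, and so is (H1) for the unchanged places. Suppose that a hidden path leads from a hidden choice to ⟨p,q⟩. Its lift leads to q. By (H1), •q = {τ} and q is the only input place of q•. The lift therefore passes through p, so |•p| = 1 and •τ = {p}. Hence ⟨p,q⟩ satisfies (H1).

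We apply this rule until every hidden transition is a choice.

*Second rule.* Let τ be hidden with τ• = {q}. By (H1), •q = {τ} and every u ∈ q• has preset {q}. Also τ ∉ q•, since τ could otherwise never fire. Delete τ and q, and give each u ∈ q• the preset •τ.

Firing such a u in the new net amounts to firing τu in the old one. In an old firing sequence that ends in [o], each τ can be postponed until just before the transition that consumes its token. So soundness and visible traces are preserved. Free choice, (H1) and (H2) are also preserved, and all remaining hidden transitions are still choices.

After exhausting both rules, every hidden transition τ is a choice with at least two output places. Each of these places has τ as its only input and is the only input place of a cluster. We call this cluster a *child* of τ. Clusters that are not children are *roots*. From now on, N denotes this normal form, with a fixed directed selection.

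### B.2 The forest of hidden choices

Link each cluster to its transitions, and each hidden transition to its children. This gives a forest, since the places of a cycle could never be marked. Its leaves are the visible tasks. Each hidden transition has at least two children, so there are fewer than n hidden transitions.

Write Lf(X) and Lf(t) for the leaves of the subtrees at a cluster X and at a transition t. Write root(b) for the root above b. By Theorem 4.4(2), visible tasks trigger only roots, and a hidden transition triggers exactly its children.

**Property B.1.**

1. No cluster is concurrent with a cluster below it. If X co Y, then every cluster in the subtree of X is concurrent with every cluster in the subtree of Y.
2. Leaves below different children of a hidden transition are concurrent. Leaves of different transitions of one cluster are not.
3. X co Y iff x co y for all x ∈ Lf(X) and y ∈ Lf(Y).

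*Proof.* (1) If X is enabled, any cluster Z below X can be enabled by firing the hidden transitions on the tree path. If Z were already enabled, this would violate safeness. So concurrent clusters have disjoint subtrees, and we can descend in the two subtrees independently.

(2) The children of τ are all enabled at M_τ, so the first claim follows from item 1. Now let t ≠ t′ be in a cluster X, with b ∈ Lf(t) and b′ ∈ Lf(t′). If t or t′ is visible, the claim again follows from item 1.

Otherwise, suppose that b and b′ are both enabled after some firing sequence. Tokens enter the tree path from t to b only through t, and likewise for t′ and b′. Consider the last occurrence of t or t′ in the sequence, and say that it is t′. The path from t to b holds a token at the end, so it held one just before this occurrence. Then X was enabled together with a cluster below it, contradicting item 1.

(3) "Only if" follows from item 1. For the converse, we first show that a line S that contains the cluster of a hidden transition τ also contains a child of τ.

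Let E = next_S(τ). Since E ∈ Λ(M_τ), some child Z of τ satisfies Z ⊑ E. Suppose that Z ∉ S. Then Z co U for some U ∈ S. Take a firing sequence after which Z and U are enabled, and append a transition of U. The cluster Z has been enabled ever since the last occurrence of τ. By Theorem 4.7, the first S-transition after that occurrence belongs to E. Hence Z co E, contradicting Property 4.2(4).

If X and Y are not concurrent, take a line that contains both. Descending within this line yields leaves x ∈ Lf(X) and y ∈ Lf(Y) whose clusters are in the line. These leaves are not concurrent. □

### B.3 Concurrency of visible tasks

In this subsection, > and Pre refer to the log W of visible traces.

**Property B.2.** Let a and b be visible.

1. a > b iff a co b or a ⇒ root(b).
2. If a ⇒ root(b) and b > a, then [b] is a root. Moreover, a ⇒ root(b) excludes a co b.

*Proof.* (1) "If" is clear. Conversely, let ahb fire at a reachable marking M, where h is a sequence of hidden transitions. A hidden transition marks only the places of its children. So some cluster X on the tree path from root(b) to [b] is enabled directly after a. If X ≠ [a] and X is enabled at M, then a co b by Property B.1(1). Otherwise a ⇒ X by Theorem 4.4(1), and X is a root because a is visible.

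(2) The first claim follows from (H2) and Theorem 4.4(2). If a ⇒ root(b) and a co b, then b > a, and so a ⇒ [b]. This contradicts Theorem 4.4(2). □

Put Ex(a) = {x visible | Pre(a) ⊆ Pre(x) and not x > a}.

**Property B.3.** Visible tasks a and b are concurrent iff a > b, b > a, x > b for all x ∈ Ex(a), and y > a for all y ∈ Ex(b).

*Proof.* Let a co b. Then a > b and b > a. By symmetry, it suffices to refute the existence of an x ∈ Ex(a) for which x > b fails. Put C = root(a) and D = root(x).

We have b ∈ Pre(a) ⊆ Pre(x), and b is not concurrent with x. So b ⇒ D, and C ≠ D by Property B.2(2). Since x > a fails, a is not concurrent with x. By Property B.1(1), C is then concurrent with neither D nor [x]. The cluster C is not initial, since a would otherwise be an initial transition concurrent with b. By Theorem 4.4(5), C has a trigger t that is not concurrent with x. This t is visible, and t ∈ Pre(a) ⊆ Pre(x). So t ⇒ D. Then C co D, a contradiction.

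Conversely, suppose that a > b and b > a, but a and b are not concurrent. By Property B.2, C = [a] and D = [b] are roots, a ⇒ D and b ⇒ C. By acyclicity and symmetry, we may assume that no non-empty ▷-path leads from C to D.

Descend from C along selected transitions until a visible selected transition x is reached. Then root(x) = C and C ⊑ [x]. Whenever a is enabled, x can be enabled by hidden transitions, so Pre(a) ⊆ Pre(x). The task x triggers neither C nor D, since either would give a forbidden ▷-path. It is not concurrent with a, by Property 4.2(4). It is not concurrent with b, by Property B.2(2) and b ⇒ root(x). So both x > a and x > b fail. Thus x ∈ Ex(a), and the stated condition is violated. □

### B.4 The algorithm

1. Compute co on the visible tasks by Property B.3. By Property B.2, the triggers of root(b) are the tasks a with a > b that are not concurrent with b.

2. Join two visible tasks by an edge if they are not concurrent and their roots have the same triggers. The connected components are the leaf sets of the roots. Indeed, the leaf set of any cluster is connected under non-concurrency by Property B.1(2), since a singleton cluster consists of a visible task. Distinct roots with the same triggers are concurrent, because only the initial cluster has no trigger. So no edge joins their leaves.

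3. Recover the forest from the top down. By Property B.1(2), the sets Lf(t) for t ∈ X are the components of Lf(X) under concurrency. The singleton components are visible tasks, and the others belong to hidden transitions. For a hidden τ, the leaf sets of its children are the components of Lf(τ) under non-concurrency. This gives all transitions and clusters of N, up to the names of the hidden transitions.

4. Compute co on all clusters by Property B.1(3). All triggers are now known. By Theorem 4.4(3), this determines the relation >_{L(N)} on all transitions, including the hidden ones.

5. Apply Definition 4.8 to this relation, and hide the transitions that are not tasks of W.

By Theorem 4.9, the result is a sound free-choice WF-net with the same runs as the normal form. It therefore has the same visible traces as the original net. The normal form has fewer than 2n transitions, so each step takes time O(n⁴) once >_W has been built. □
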